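# Sharp Parameter Bounds for Universal Approximation by Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixture of experts (MoE) mean functions can approximate every continuous function on every compact domain. We determine how large their parameters must be when the number of experts is unrestricted. On a cube, approximating all Lipschitz targets to error $\epsilon$ requires parameters of the exact order $\epsilon^{-2}/\log(1/\epsilon)$, and no domain is worse. On any compact domain of positive box dimension, the exponent of $1/\epsilon$ equals a convex-geometric invariant of the domain. The infimum of this exponent over $m$-dimensional graphs of smoothness $s\in(1,2]$ in $\mathbb{R}^p$ is exactly $[2m+s(p-m)]/p$. In particular, an arbitrarily small $C^1$ deformation of a flat, lower-dimensional domain can reduce the required parameter size by a power of $\epsilon$.

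## 1 Introduction

A mixture of experts (MoE) model combines simple regression functions through weights that depend on the input. Such models originate in [5, 7]. Recent statistical treatments include [4] and [13]. As is usual in estimation theory, the latter confines the parameters to a compact set.

Let $\mathbb{X}\subset\mathbb{R}^p$ be nonempty and compact. A $g$-component MoE mean function has the form

$$\mu(x)=\sum_{i=1}^g\pi_i(x)\,(\gamma_i+x^T\omega_i),\qquad \pi_i(x)=\frac{\exp(\alpha_i+x^T\beta_i)}{\sum_{j=1}^g\exp(\alpha_j+x^T\beta_j)},\tag{1}$$

where $\alpha_i,\gamma_i\in\mathbb{R}$ and $\beta_i,\omega_i\in\mathbb{R}^p$.

In [19], approximation rates in $g$ were obtained for Sobolev targets on a cube. In [11], Nguyen, Lloyd-Jones and McLachlan proved that the functions (1) are dense among the continuous functions on $\mathbb{X}$, whatever its shape. Their argument controls neither $g$ nor the parameters. Lower bounds on $g$ for particular targets appear in [17]. Regarding the parameters, it was shown in [15] that gate slopes of order $\epsilon^{-4}$ suffice for Lipschitz targets on spheres of dimension at least eight. In [4], it was shown that a fixed parameter box suffices if the softmax gate is replaced by a discontinuous Top-$K$ gate. We know of no earlier matching bounds on the parameter size for (1), and of no result that relates this size to the shape of $\mathbb{X}$.

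Let $\mathbb{M}(R)$ be the class of functions (1), with arbitrary $g$, whose parameter entries all lie in $[-R,R]$. Let $\mathbb{L}(\mathbb{X})$ be the class of 1-Lipschitz functions from $\mathbb{X}$ to $[-1,1]$. Define

$$R_{\mathbb{X}}(\epsilon)=\inf\Big\{R\ge1\ \Big|\ \text{each } f\in\mathbb{L}(\mathbb{X}) \text{ has a } \mu\in\mathbb{M}(R) \text{ with } \sup_{\mathbb{X}}|f-\mu|\le\epsilon\Big\}$$

and

$$\tau(\mathbb{X})=\limsup_{\epsilon\to0}\frac{\log R_{\mathbb{X}}(\epsilon)}{\log(1/\epsilon)}.$$

These quantities measure how far the theorem of [11] can be strengthened by bounding the parameters. We prove three results about them.

1. Every domain satisfies $R_{\mathbb{X}}(\epsilon)=O(\epsilon^{-2}/\log(1/\epsilon))$. This order is exact whenever $\mathbb{X}$ contains a line segment (Theorem 5).
2. If $\mathbb{X}$ has upper box dimension $d>0$, then $\tau(\mathbb{X})$ is the infimum of the numbers $\sigma$ for which some convex function is uniformly convex of power $\sigma$ on $\mathbb{X}$. This yields the sharp bounds $1+d/p\le\tau(\mathbb{X})\le1+\min\{d,1\}$ (Theorem 11 and Corollary 12).
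3. The infimum of $\tau$ over $m$-dimensional graphs of smoothness $s\in(1,2]$ is $[2m+s(p-m)]/p$ (Theorem 16).

Several ingredients have precedents. Gaussian deconvolution is a familiar device for mixtures [8], and the relation between Gaussian and softmax gates is used in [12]. Counting sign patterns is a standard route to lower bounds; see [18]. Our smoothing of convex functions is modeled on the entropic barrier of [1]. Convex functions that grow faster than quadratically at the points of a Cantor set occur in [9]; see also [2]. Our graphs are built from successive corrugations, an idea that goes back to [10].

Section 2 collects the tools. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2 Convex Functions and Classical Tools

We write $|\cdot|$ for the Euclidean norm. For a convex function $\Phi:\mathbb{R}^p\to\mathbb{R}$, set

$$J_\Phi(x,y)=\Phi(x)+\Phi(y)-2\Phi\Big(\frac{x+y}{2}\Big),\qquad D_\Phi(x,v)=\Phi(x+v)-\Phi(x)-v^T\nabla\Phi(x),$$

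the latter when $\Phi$ is differentiable. Both quantities are nonnegative and linear in $\Phi$. The subgradients of $\Phi$ are bounded on bounded sets; see [16] for this and for convex conjugates. If $T$ is a subgradient at $x$, then the supporting inequality at the midpoint gives

$$\Phi(y)-\Phi(x)-(y-x)^TT\ \ge\ J_\Phi(x,y).\tag{2}$$

Call $\sigma\ge1$ *admissible* for $\mathbb{X}$ if some convex $\Phi:\mathbb{R}^p\to\mathbb{R}$ satisfies

$$J_\Phi(x,y)\ge|x-y|^\sigma\qquad\text{for all }x,y\in\mathbb{X}.\tag{3}$$

Let $\sigma(\mathbb{X})$ be the infimum of the admissible numbers. The choice $\Phi(x)=2|x|^2$ shows that $2$ is admissible, and any number above an admissible one is admissible. The quantity $\sigma(\mathbb{X})$ is monotone under inclusion and invariant under invertible affine maps. By (2) and (3), any choice of subgradients $T(x)$ satisfies

$$(x-y)^T\big(T(x)-T(y)\big)\ge|x-y|^\sigma\qquad\text{for all }x,y\in\mathbb{X}.\tag{4}$$

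We often use $\chi(x)=(1+|x|^2)^{1/2}$. It is convex and 1-Lipschitz, and on each ball it satisfies $J_\chi(x,y)\ge c|x-y|^2$ for some $c>0$. We also use the fact that a 1-Lipschitz function with values in $[-1,1]$ extends from any set to $\mathbb{R}^p$ with the same two properties.

The next statement gathers John's theorem [6], the Vapnik–Chervonenkis bound for linear spaces [3, Chapter 4], and Bernstein's inequality [14].

**Theorem 1.**

**(i)** *For every norm $w$ on $\mathbb{R}^p$, there is a closed ellipsoid $E$, centered at the origin, with $\{w\le p^{-1/2}\}\subset E\subset\{w\le1\}$.*

**(ii)** *As $P$ ranges over a $k$-dimensional linear space of real functions, the sets $\{P>0\}$ cut at most $(n+1)^k$ subsets out of any $n$-point set.*

**(iii)** *If the Fourier transform of a Schwartz function $f$ is supported in $\{|\xi|\le\Omega\}$, then $\|\partial_jf\|_\infty\le\Omega\|f\|_\infty$ for each $j$.*

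## 3 Main Results

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\mathbb{X}$ and on the exponents fixed in the proof at hand. They never depend on $g$, $R$, the target, or the scale of approximation. To each function (1) we attach the smooth convex function

$$A(x)=\log\sum_{i=1}^g\exp(\alpha_i+x^T\beta_i).$$

It is $\sqrt p\,R$-Lipschitz when the parameters lie in $[-R,R]$. The first lemma says that $\mu$ has the signs of a polynomial wherever $A$ is nearly affine and $|\mu|$ is not too small.

**Lemma 2.** *Let $\mu\in\mathbb{M}(R)$, $x\in\mathbb{X}$ and $n\in\mathbb{N}$. There is a polynomial $P$ of degree at most $n+1$ such that, whenever $x+v\in\mathbb{X}$,*

$$\big|e^{D_A(x,v)}\mu(x+v)-P(v)\big|\le CR\,2^{-n}\big(e^{D_A(x,2v)}+e^{D_A(x,-2v)}\big).$$

*Proof.* Put $z_i=v^T(\beta_i-\nabla A(x))$. Then $\sum_i\pi_i(x)e^{tz_i}=e^{D_A(x,tv)}$ for all real $t$, and

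$$e^{D_A(x,v)}\mu(x+v)=\sum_i\pi_i(x)\,e^{z_i}\big(\gamma_i+(x+v)^T\omega_i\big).$$

Obtain $P$ by replacing each $e^{z_i}$ with its Taylor polynomial of degree $n$. The remainder is at most $2^{-n}e^{2|z_i|}\le2^{-n}(e^{2z_i}+e^{-2z_i})$ in absolute value, and each expert is bounded by $CR$ on $\mathbb{X}$. Summing over $i$ gives the bound. □

The next two lemmas settle the worst case over domains.

**Lemma 3.** *For every $\mathbb{X}$ and all small $\epsilon$, $R_{\mathbb{X}}(\epsilon)\le C\epsilon^{-2}/\log(1/\epsilon)$.*

*Proof.* Let $\mathbb{X}\subset\{|x|\le a\}$. Extend $f\in\mathbb{L}(\mathbb{X})$ to a compactly supported 1-Lipschitz function that is bounded by 1. Fix a real Schwartz function $k$ of integral 1 whose Fourier transform is supported in the unit ball. Let $f_\Omega$ be the convolution of $f$ with $\Omega^pk(\Omega\,\cdot)$. Taking $\Omega=C/\epsilon$ gives $\|f-f_\Omega\|_\infty\le\epsilon/2$.

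Put $B=p\Omega^2/[2\log(1/\epsilon)]$, and let $\varphi$ be the centered normal density with covariance $B^{-1}I$. Define

$$\gamma=\sum_{n\ge0}\frac{(-\Delta)^nf_\Omega}{(2B)^n\,n!}.$$

By Theorem 1(iii), $\|\gamma\|_\infty\le C\exp(p\Omega^2/(2B))=C/\epsilon$. Taking Fourier transforms shows that $\gamma*\varphi=f_\Omega$. Hence, for $x\in\mathbb{X}$, the ratio

$$\frac{\int_{|y|\le a+1}\gamma(y)\varphi(x-y)\,dy}{\int_{|y|\le a+1}\varphi(x-y)\,dy}$$

differs from $f_\Omega(x)$ by at most $C\epsilon^{-1}e^{-B/4}\le\epsilon/4$.

Replace both integrals by Riemann sums over the points $y_i$ of a lattice. If the lattice is fine enough, the ratio changes by at most $\epsilon/4$ on $\mathbb{X}$. The result has the form (1), with $\alpha_i=-B|y_i|^2/2$, $\beta_i=By_i$, $\gamma_i=\gamma(y_i)$ and $\omega_i=0$. All of these are bounded by $CB$. □

**Lemma 4.** *If $\mathbb{X}$ contains a segment of positive length, then $R_{\mathbb{X}}(\epsilon)\ge c\,\epsilon^{-2}/\log(1/\epsilon)$ for all small $\epsilon$.*

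*Proof.* Let $v$ be a unit vector along the segment, and take $f(x)=2\epsilon\sin(x^Tv/(2\epsilon))$. Suppose that $\mu\in\mathbb{M}(R)$ is within $\epsilon$ of $f$. We may assume that $R\le\epsilon^{-2}$. Put $\ell=K\epsilon\log(1/\epsilon)$, where $K$ is fixed below. The other constants do not depend on $K$.

Along the segment, the derivative of $A$ is nondecreasing and bounded by $\sqrt p\,R$. For small $\epsilon$, it therefore increases by at most $CR\ell$ on some subsegment of length $4\ell$. If $x$ is the center of that subsegment, then $D_A(x,\pm2tv)\le CR\ell^2$ for $|t|\le\ell$. Thus the error in Lemma 2 is less than $\epsilon$ at all of the points $x+tv$ with $|t|\le\ell$, for some $n\le C[R\ell^2+\log(1/\epsilon)]$.

The extrema of $f$ on the segment are $2\pi\epsilon$ apart. At these points $\mu$ alternates in sign and $|\mu|\ge\epsilon$. Since $e^{D_A}\ge1$, the nonzero polynomial $t\mapsto P(tv)$ has at least $\ell/(\pi\epsilon)-2$ zeros. Therefore

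$$\ell/\epsilon\le C_1\big[R\ell^2+\log(1/\epsilon)\big].$$

With $K=2C_1$ we get $R\ell^2\ge\log(1/\epsilon)$, as required. □

Lemmas 3 and 4 give our first result.

**Theorem 5.** *Every compact domain satisfies $R_{\mathbb{X}}(\epsilon)=O(\epsilon^{-2}/\log(1/\epsilon))$ as $\epsilon\to0$. If the domain contains a segment of positive length, then*

$$R_{\mathbb{X}}(\epsilon)\asymp\frac{1}{\epsilon^2\log(1/\epsilon)}.$$

We turn to arbitrary domains and compare $\tau(\mathbb{X})$ with $\sigma(\mathbb{X})$.

**Lemma 6.** *For every $\mathbb{X}$, $\tau(\mathbb{X})\le\sigma(\mathbb{X})$.*

*Proof.* Let $\Phi$ satisfy (3) with $\sigma\le2$. Take a maximal $\epsilon^3$-separated set $y_1,\dots,y_g$ in $\mathbb{X}$, so that $g\le C\epsilon^{-3p}$. Let $\ell_i$ be an affine function that supports $\Phi$ at $y_i$. By (2),

$$|x-y_i|^\sigma\le\Phi(x)-\ell_i(x)\le C|x-y_i|\qquad\text{for }x\in\mathbb{X}.$$

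Use gates proportional to $\exp(B\ell_i)$ and the constant experts $f(y_i)$. At any $x\in\mathbb{X}$, the experts with $|x-y_i|>\epsilon/2$ have total weight at most

$$g\exp\big(-B[(\epsilon/2)^\sigma-C\epsilon^3]\big).$$

For small $\epsilon$, this is at most $\epsilon/4$ when $B=C'\epsilon^{-\sigma}\log(1/\epsilon)$ and $C'$ is large. The error is then at most $\epsilon$, and the parameters are bounded by $CB$. □

For the converse, we must recover a convex function satisfying (3) from good approximations. We begin by replacing $A$ with a function that bends appreciably outside an ellipsoid on which $A$ is nearly affine.

**Lemma 7.** *Let $A$ be differentiable, convex and $B$-Lipschitz on $\mathbb{R}^p$. There are a differentiable, convex, $(B+1)$-Lipschitz function $\Phi$ and closed ellipsoids $E_x$, centered at the origin, such that for every $x$,*

$$D_A(x,\pm2v)\le1\quad\text{if }v\in E_x,\qquad D_\Phi(x,v)\ge c\quad\text{if }v\notin E_x.$$

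*Here $c>0$ depends only on $p$.*

*Proof.* Replace $A$ by $A+\chi$, which only increases $D_A$. The domain of the conjugate $A^*$ then has nonempty interior and lies in the ball of radius $B+1$. Define

$$\Phi(x)=\log\int\exp\big(x^T\beta-A^*(\beta)\big)\,d\beta .$$

This function is smooth and convex. Fix $x$ and put $V(\beta)=A(x)+A^*(\beta)-x^T\beta$. Then $V$ is convex and nonnegative, and it vanishes at $\beta_0=\nabla A(x)$. Let $\nu$ be the probability measure with density proportional to $e^{-V}$. Its mean is $\nabla\Phi(x)$, so $|\nabla\Phi(x)|\le B+1$.

Let $K=\{V\le1\}$. By convexity,

$$\{V\le t\}\subset\beta_0+t(K-\beta_0)\qquad\text{for }t\ge1.\tag{5}$$

It follows that the compact convex set $K$ has nonempty interior and that $\int e^{-V}\le(1+p!)\operatorname{vol}(K)$. Thus the density of $\nu$ is at least $c/\operatorname{vol}(K)$ on $K$. Apply Theorem 1(i) to the norm $w(v)=\max_{\beta,\beta'\in K}v^T(\beta-\beta')$, and rescale to obtain

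$$\{w\le1/(2\sqrt p)\}\subset E_x\subset\{w\le1/2\}.$$

If $w(v)\le1$, then (5) gives $v^T(\beta-\beta_0)\le\max\{1,V(\beta)\}$. Hence

$$D_A(x,v)=\sup_\beta\big[v^T(\beta-\beta_0)-V(\beta)\big]\le1,$$

which proves the first assertion.

Now let $v\notin E_x$, and put $W=v^T(\beta-\nabla\Phi(x))$ with $\beta\sim\nu$. Shrink $K$ by the factor $1/3$ toward a maximizer of $W$ on $K$, and also toward a minimizer. Each copy has probability at least $c3^{-p}$, and the values of $W$ on the two copies are at least $w(v)/3$ apart. So $|W|\ge w(v)/6\ge1/(12\sqrt p)$ throughout one of them. Since $W$ has mean zero and $e^W-1-W\ge0$,

$$e^{D_\Phi(x,v)}=1+\mathrm{E}\big(e^W-1-W\big)\ge1+c'.\qquad\square$$

**Lemma 8.** *Let $G$ be the maximum of finitely many convex functions $G_i$, and let $h>0$. Suppose that $G_j-G_i\ge h$ at both $x$ and $y$, for all $i\ne j$. Then $J_G(x,y)\ge\min\{2h,J_{G_j}(x,y)\}$.*

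*Proof.* We have $G=G_j$ at $x$ and $y$. If $G=G_j$ at the midpoint too, then $J_G(x,y)=J_{G_j}(x,y)$. If $G=G_i$ there for some $i\ne j$, then $J_G(x,y)\ge2h+J_{G_i}(x,y)\ge2h$. □

**Lemma 9.** *For every $\mathbb{X}$, $\sigma(\mathbb{X})\le\max\{\tau(\mathbb{X}),1\}$.*

*Proof.* Fix $a>\max\{\tau(\mathbb{X}),1\}$ and an integer $M\ge1$; constants may depend on both. Choose $C_0$ so that $R_{\mathbb{X}}(\epsilon)<C_0\epsilon^{-a}$ for $0<\epsilon\le1$. Let $\delta$ be small and put $L=\log(1/\delta)$. Let $\mathbb{Y}$ be a maximal $\delta^{a+3}$-separated subset of $\mathbb{X}$. It has at most $e^{CL}$ points.

*Step 1: one scale.* For $\rho\in[\delta,1]$, we construct a random collection of disjoint subsets of $\mathbb{Y}$, called groups, and a random differentiable convex function $\Phi$. The function is $C\rho^{-a}$-Lipschitz, and the following hold.

- **(a)** Points of the same group are at distance less than $\rho$.
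- **(b)** If $x$ and $y$ lie in different groups, then $D_\Phi(x,y-x)\ge1$.
- **(c)** Any $x,y\in\mathbb{Y}$ with $|x-y|\le\rho/(2\sqrt p)$ share a group with probability at least $cL^{-p-1}$.

Put $\epsilon=\rho/(4\sqrt p)$ and $R=C_0\epsilon^{-a}$. Choose $n\le CL$ so that the error in Lemma 2 is less than $\epsilon$ whenever $D_A(x,\pm2v)\le1$.

Translate the cubes $4\epsilon(2j+[0,1)^p)$, $j\in\mathbb{Z}^p$, by a common uniform random vector in $[0,8\epsilon)^p$. Call their nonempty intersections with $\mathbb{Y}$ clusters, and let $\mathbb{Y}'$ be the union of the clusters. Points of the same cluster are less than $\rho$ apart, and different clusters are at least $4\epsilon$ apart. A pair as in (c) shares a cluster with probability at least $4^{-p}$. Condition on the clusters, for which there are finitely many possibilities.

We claim that, for some integer $2\le k\le CL^{p+1}$, the clusters can be given signs with this property:

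> If $E$ is a closed ellipsoid and some polynomial of degree at most $n+1$ has the given signs on $E\cap\mathbb{Y}'$, then $E$ meets at most $k$ clusters.

Indeed, Theorem 1(ii) bounds the number of pairs $(E\cap\mathbb{Y}',\{P>0\}\cap\mathbb{Y}')$ by $\exp(CL^{p+1})$. If $E$ meets more than $k$ clusters, then independent fair signs agree with such a pair with probability at most $2^{-k}$. A union bound proves the claim.

Fix such signs, and let $f=\pm2\epsilon$ accordingly on $\mathbb{Y}'$. This function extends to a member of $\mathbb{L}(\mathbb{X})$. Choose $\mu\in\mathbb{M}(R)$ within $\epsilon$ of it, and apply Lemma 7 to the associated function $A$. By Lemma 2, for each $x\in\mathbb{Y}'$ some polynomial of degree at most $n+1$ has the given signs on $(x+E_x)\cap\mathbb{Y}'$. Thus $x+E_x$ meets at most $k$ clusters.

Retain each cluster independently with probability $1/k$. Say that $x$ survives if its own cluster is retained and no other retained cluster meets $x+E_x$. The survivors in each cluster form a group, so (a) holds. Two points of one cluster both survive with probability at least

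$$k^{-1}(1-1/k)^{2k-2}\ge e^{-2}/k,$$

which gives (c). If $x$ and $y$ lie in different groups, then $y-x\notin E_x$. A constant multiple of the function from Lemma 7 therefore satisfies (b).

*Step 2: combining $M$ scales.* Put $\rho_j=\delta^{j/M}$. Carry out Step 1 independently for $\rho_1,\dots,\rho_M$, obtaining $\Phi_1,\dots,\Phi_M$. Set

$$F=(3+\operatorname{diam}\mathbb{X})\sum_{j=1}^M\frac{\rho_{j-1}}{\delta}\,\Phi_j .$$

As $a>1$, the Lipschitz constant of $F$ is at most $C\delta^{-1-1/M}\sum_j\rho_j^{1-a}\le C\delta^{-a-1/M}$.

Keep only the points that belong to a group at all $M$ scales. Partition them into classes $S_i$, where two points are in the same class if they share a group at every scale. For $x$ and $y$ in different classes, let $j$ be the first index at which their groups differ. By (a), $|x-y|\le(1+\operatorname{diam}\mathbb{X})\rho_{j-1}$. Then (b) gives

$$D_F(x,y-x)\ge2+|x-y|/\delta.\tag{6}$$

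Choose $x_i\in S_i$, and define the convex functions

$$G_i(z)=\chi\Big(\frac{z-x_i}{\delta}\Big)+\max_{x\in S_i}\big[F(x)+(z-x)^T\nabla F(x)\big],\qquad G=\max_iG_i .$$

Put $G=0$ if there are no classes. Let $z\in S_j$. Then $G_j(z)\ge F(z)+1$. For $i\ne j$ and $x\in S_i$, we have $\chi((z-x_i)/\delta)\le2+|z-x|/\delta$, so (6) gives $G_i(z)\le F(z)$. By Lemma 8,

$$J_G(x,y)\ge c|x-y|^2/\delta^2\qquad\text{for }x,y\in S_j .$$

Let $H_\delta$ be $L^{M(p+1)}$ times the expectation of $G-G(0)$. This is a convex, $C\delta^{-a-2/M}$-Lipschitz function. By (c) and independence, $J_{H_\delta}(x,y)\ge c|x-y|^2/\delta^2$ for all $x,y\in\mathbb{Y}$ with $|x-y|\le\delta/(2\sqrt p)$.

*Step 3: summing over $\delta$.* Let $x,y\in\mathbb{X}$ satisfy $\delta/(8\sqrt p)\le|x-y|\le\delta/(4\sqrt p)$. Moving them to nearest points of $\mathbb{Y}$ changes $J_{H_\delta}$ by $O(\delta)$. So $J_{H_\delta}(x,y)\ge c$, provided that $\delta\le\delta_0$ for some fixed $\delta_0$. For $b>a+2/M$, the series

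$$H(x)=|x|^2+\sum_{\delta=2^{-i}\le\delta_0}\delta^bH_\delta(x)$$

converges locally uniformly, and $J_H(x,y)\ge c|x-y|^b$ on $\mathbb{X}$. The quadratic term handles the pairs that are too far apart for the sum. Thus $b$ is admissible. We conclude by letting $M\to\infty$ and $a\downarrow\max\{\tau(\mathbb{X}),1\}$. □

Recall that the upper box dimension of $\mathbb{X}$ is $\limsup_{\delta\to0}\log n(\delta)/\log(1/\delta)$, where $n(\delta)$ is the largest size of a $\delta$-separated subset.

**Lemma 10.** *If $\mathbb{X}$ has upper box dimension $d$, then $1+d/p\le\sigma(\mathbb{X})\le1+\min\{d,1\}$.*

*Proof.* Let $\sigma$ be admissible. By (4), the bounded map $T$ sends $\delta$-separated points to $\delta^{\sigma-1}$-separated points. Hence $n(\delta)\le C\delta^{-(\sigma-1)p}$, which gives the lower bound.

For the upper bound, let $b>d$. Let $\mathbb{G}_{j,\delta}$ consist of the points of $\delta\mathbb{Z}$ within $2\delta$ of the $j$th coordinate projection of $\mathbb{X}$. This set has at most $Cn(\delta)$ points, so

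$$\Phi(x)=|x|^2+\sum_{\delta=2^{-i}\le1}\delta^b\sum_{j=1}^p\ \sum_{t\in\mathbb{G}_{j,\delta}}|x_j-t|$$

is finite and convex. Suppose that the largest coordinate difference $|x_j-y_j|$ of $x,y\in\mathbb{X}$ lies in $[4\delta,8\delta)$. Then some $t\in\mathbb{G}_{j,\delta}$ lies between $x_j$ and $y_j$, at distance at least $\delta$ from both. Its term contributes at least $2\delta^{1+b}$ to $J_\Phi(x,y)$. Hence $1+b$ is admissible, and so is 2. □

Lemmas 6, 9 and 10 identify the exponent on every domain of positive dimension.

**Theorem 11.** *Every compact domain satisfies $\max\{\tau(\mathbb{X}),1\}=\sigma(\mathbb{X})$. If its upper box dimension is positive, then $\tau(\mathbb{X})=\sigma(\mathbb{X})$.*

**Corollary 12.** *If $\mathbb{X}$ has upper box dimension $d>0$, then*

$$1+d/p\le\tau(\mathbb{X})\le1+\min\{d,1\}.$$

*Each bound is attained for every $d\in(0,p]$.*

*Proof.* Only attainment remains. For $b\in(0,1]$, let $S_b\subset\mathbb{R}$ be a self-similar Cantor set, or an interval, with $n(\delta)\asymp\delta^{-b}$. Lemma 10 in one dimension gives $\sigma(S_b)=1+b$.

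The product $(S_{d/p})^p$ has dimension $d$. Sums of convex functions of the separate coordinates show that it attains the lower bound. The upper bound is attained by any compact set of dimension $d$ that contains a copy of $S_{\min\{d,1\}}$ on a line. □

We finally consider manifolds. Let $1\le m<p$, $q=p-m$ and $1<s\le2$. A *graph of smoothness $s$* is a set

$$\mathbb{X}_u=\{x(t)\mid t\in[0,1]^m\},\qquad x(t)=(t,u(t)),$$

where $u$ takes values in $\mathbb{R}^q$ and its derivative $u'$ is Hölder continuous with exponent $s-1$. Every such graph has box dimension $m$. Put

$$\sigma_*=\frac{2m+sq}{p}.$$

**Lemma 13.** *Every graph of smoothness $s$ satisfies $\sigma(\mathbb{X}_u)\ge\sigma_*$.*

*Proof.* The case $s=2$ follows by letting $s\uparrow2$, so assume that $s<2$. Then $\sigma_*>s$, and it suffices to show that every admissible $\sigma\ge s$ is at least $\sigma_*$. Write $T(x(t))=(a(t),b(t))\in\mathbb{R}^m\times\mathbb{R}^q$, with $T$ as in (4).

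Take at least $\delta^{-m}$ points of $[0,1]^m$ that are $\delta$-separated. Partition $\mathbb{R}^q$ into cubes of diameter $\kappa\delta^{\sigma-s}$, where $\kappa$ is a small constant. Sort the points according to the cube that contains $b(t)$. There are $O(\delta^{-(\sigma-s)q})$ nonempty classes.

Consider one class, whose cube has center $b_0$, and put

$$W(t)=a(t)+u'(t)^T(b(t)-b_0).$$

For $t,\bar t$ in the class, let $\Delta$ denote the value at $t$ minus the value at $\bar t$. Then

$$\Delta W^T\Delta t=\big[\Delta a^T\Delta t+\Delta b^T\Delta u\big]+(b(t)-b_0)^T\big[u'(t)\Delta t-\Delta u\big]-(b(\bar t)-b_0)^T\big[u'(\bar t)\Delta t-\Delta u\big].$$

By (4), the first bracket is at least $|\Delta t|^\sigma$. The other terms are at most $C\kappa\delta^{\sigma-s}|\Delta t|^s\le C\kappa|\Delta t|^\sigma$ in absolute value. For small $\kappa$, distinct points of the class therefore satisfy $|\Delta W|\ge\delta^{\sigma-1}/2$.

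Since $W$ is bounded in $\mathbb{R}^m$, uniformly over $\delta\le1$ and over the classes, each class has $O(\delta^{-(\sigma-1)m})$ points. Counting gives $m\le(\sigma-s)q+(\sigma-1)m$, that is, $\sigma\ge\sigma_*$. □

We now construct graphs that approach this bound. Fix $1<s<2$ and an integer $N\ge2$. From here on, **$C$ and $c$ depend only on $p$**, while $C_N$ and $c_N$ may also depend on $N$ and $s$.

At stage $k\ge0$, each component $l\in\{1,\dots,q\}$ of $u$ receives a corrugation in the direction $i(k,l)\in\{1,\dots,m\}$, where $i(k,l)\equiv kq+l\pmod m$. Let $q_{i,k}$ be the number of components that receive direction $i$ at stage $k$. Number these components as $j(k,l)=1,\dots,q_{i,k}$. Put $c_{i,k}=\sum_{k'<k}q_{i,k'}$, so that $|c_{i,k}-kq/m|<1$.

Define the scales

$$\lambda=\frac{p}{m(2-s)},\qquad w_k=N^{-\lambda sk},\qquad h_k=N^{-k}w_k,\qquad r_{i,k}=\big(h_kN^{-c_{i,k}}\big)^{1/2},$$

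and the norms $\|t\|_k=(\sum_it_i^2/r_{i,k}^2)^{1/2}$, which increase with $k$. The identities $\lambda\sigma_*=\lambda s+1=2\lambda-q/m$ give

$$h_k=N^{-\lambda\sigma_*k},\qquad N^{-1/2}\le r_{i,k}N^{\lambda k}\le N^{1/2}.\tag{7}$$

Also $q_{i,k}<p/m<\lambda s$. It follows from this and the definitions that

$$w_{k+1}N^{q_{i,k}}\le w_k,\qquad h_{k+1}\|t\|_{k+1}\le h_k\|t\|_k,\qquad \frac{h_k}{h_{k+1}}=N\frac{w_k}{w_{k+1}},\tag{8}$$

$$\frac{h_k}{h_{k+1}}\|t\|_k^2=\sum_{i=1}^mN^{-q_{i,k}}\Big(\frac{t_i}{r_{i,k+1}}\Big)^2.\tag{9}$$

Let $Z_j(z)=\operatorname{dist}(z,2N^j\mathbb{Z})$, a triangle wave with slopes $\pm1$. Let $\zeta_j$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Then

$$0\le\zeta_j\le N^j,\qquad|\zeta_j-Z_j|\le1,\qquad|\zeta_j'|\le1,\qquad|\zeta_j''|\le C.$$

Define $u_k:\mathbb{R}^m\to\mathbb{R}^q$ by its components,

$$u_{k,l}(t)=w_{k+1}\,\zeta_{j(k,l)}\big(t_i/r_{i,k+1}\big),\qquad i=i(k,l),$$

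and set

$$u=\sum_{k\ge0}u_k,\qquad U_k=\sum_{k'<k}u_{k'}.\tag{10}$$

**Lemma 14.** *The function (10) defines a graph of smoothness $s$. For all $t,b,v\in\mathbb{R}^m$,*

$$|u(t)-U_k(t)|\le Cw_k,\qquad|u_k'(t)v|\le Cw_{k+1}\|v\|_{k+1},\tag{11}$$

$$\big|[U_k'(t)-U_k'(b)]v\big|\le Cw_k\|t-b\|_k\|v\|_k,\qquad\big|U_k(t)-U_k(b)-U_k'(b)(t-b)\big|\le Cw_k\|t-b\|_k^2.\tag{12}$$

*Proof.* By (8), $|u_{k,l}|\le w_k$. Together with $|\zeta_j'|\le1$, this gives (11).

The mixed second derivatives of $U_k$ vanish. The numbers $w_k/r_{i,k}^2=N^{k+c_{i,k}}$ at least double at each stage, so $|\partial_i^2U_k|\le Cw_k/r_{i,k}^2$. This gives (12).

Finally, (7) shows that $\sum_ku_k'$ converges uniformly and that

$$|u_k'(t)-u_k'(b)|\le C_N\min\big\{N^{-\lambda(s-1)k},\ N^{\lambda(2-s)k}|t-b|\big\}.$$

Splitting the sum over $k$ where $N^{-\lambda k}$ falls below $|t-b|$ gives $|u'(t)-u'(b)|\le C_N|t-b|^{s-1}$. □

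For $a\in\mathbb{R}^m$, introduce affine coordinates on $\mathbb{R}^m\times\mathbb{R}^q$ that are adapted to stage $k$:

$$\xi_{k,a}(t,z)=\left(\Big(\frac{t_i-a_i}{r_{i,k}}\Big)_{i\le m},\ \frac{z-U_k(a)-U_k'(a)(t-a)}{w_k}\right).$$

The next lemma assembles convex functions on small cells into one on a larger cell. The loss at each stage does not depend on $N$.

**Lemma 15.** *There is a $\theta\in(0,1)$, depending only on $p$, with the following property. For all $0\le k\le n$ and $a\in\mathbb{R}^m$, there is a convex 1-Lipschitz function $\psi$ on $\mathbb{R}^p$, with $\psi(0)=0$, such that $\Psi=h_k\,\psi\circ\xi_{k,a}$ satisfies*

$$J_\Psi(x(t),x(\bar t))\ge\theta^{\,n-k+1}h_n\|t-\bar t\|_n^2$$

*whenever $\|t-a\|_k\le\sqrt m$ and $\|t-\bar t\|_n\le1$.*

*Proof.* We use downward induction on $k$. For $k=n$, take $\psi(\xi)=\chi(\xi_1,\dots,\xi_m)-1$, which works for every sufficiently small $\theta$.

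Let $k<n$. Call $b$ a *center* if $b_i/r_{i,k+1}\in\mathbb{Z}$ for all $i$ and $\|b-a\|_k\le2\sqrt m$. Let $\Psi_b$ be the function that the induction hypothesis supplies for $(k+1,b)$. Abbreviate $i_l=i(k,l)$ and $j_l=j(k,l)$, and put

$$v_l(b)=Z_{j_l}\big(b_{i_l}/r_{i_l,k+1}\big)\in[0,N^{j_l}].$$

We will choose constants $\Lambda$, $\kappa$ and $K$, in that order, depending only on $p$.

*Step 1: an affine function for each center.* Define

$$\ell_b(t,z)=\Lambda h_k\big(\|t-a\|_k^2-\|t-b\|_k^2\big)+h_{k+1}\sum_{l=1}^qN^{1-j_l}\big[2v_l(b)\,y_{b,l}(t,z)-v_l(b)^2\big],$$

where $y_b(t,z)=[z-U_k(b)-U_k'(b)(t-b)]/w_{k+1}$. Also put $y(t)=[u(t)-U_k(t)]/w_{k+1}$ and

$$F(t)=\Lambda h_k\|t-a\|_k^2+h_{k+1}\sum_lN^{1-j_l}y_l(t)^2,$$

$$Q_b(t)=\frac{h_k}{h_{k+1}}\|t-b\|_k^2+\sum_lN^{1-j_l}\big(y_l(t)-v_l(b)\big)^2 .$$

By (12), $|y_b(x(t))-y(t)|\le C(w_k/w_{k+1})\|t-b\|_k^2$. Since $N^{1-j_l}v_l(b)\le N$, (8) shows that replacing $y_b$ by $y$ changes $\ell_b(x(t))$ by at most $Ch_k\|t-b\|_k^2$. Complete the squares and take $\Lambda$ large. This gives, for all $t$,

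$$h_{k+1}Q_b(t)\le F(t)-\ell_b(x(t))\le Ch_{k+1}Q_b(t).\tag{13}$$

*Step 2: separated families of centers.* Put two centers in the same family if both of the following hold:

- their integer coordinates $b_i/r_{i,k+1}$ agree modulo the integer $K$;
- for each $l$, their values of $\lfloor N^{-j_l}b_{i_l}/r_{i_l,k+1}\rfloor$ have the same parity.

There are at most $K^m2^q$ families. Let $b\ne\bar b$ belong to one family. Put $\nu_i=|b_i-\bar b_i|/r_{i,k+1}$ and $\nu=\max_i\nu_i\ge K$. We claim that

$$\sum_iN^{-q_{i,k}}\nu_i^2+\sum_lN^{1-j_l}\big(v_l(b)-v_l(\bar b)\big)^2\ge\nu.\tag{14}$$

Choose $i$ with $\nu_i=\nu$. If $\nu\ge N^{q_{i,k}}$, then the first sum suffices. Otherwise, $N^{j_l-1}\le\nu<N^{j_l}$ for some $l$ with $i_l=i$. The parity condition then places both arguments of $Z_{j_l}$ on the same linear piece. Thus $|v_l(b)-v_l(\bar b)|=\nu$, and the second sum suffices.

Now suppose that $\|t-b\|_{k+1}\le\sqrt m+1$. By (11), $|y_l(t)-v_l(b)|\le C$, so (9) gives $Q_b(t)\le C$. The number $Q_b(t)^{1/2}$ is a weighted Euclidean distance between $(t,y(t))$ and $(b,v(b))$. By (9), the left side of (14) is the squared distance between $(b,v(b))$ and $(\bar b,v(\bar b))$ in the same metric. For all sufficiently large $K$, the triangle inequality therefore gives

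$$Q_{\bar b}(t)\ge\nu/4\ge K/4\ge1.\tag{15}$$

*Step 3: gluing within a family.* Keep $b$, $\bar b$ and $t$ as above. Write $u=U_k+u_k+(u-U_{k+1})$ and apply (11) and (12) to obtain

$$\big|\xi_{k+1,\bar b}(x(t))\big|\le C\Big(1+\|t-\bar b\|_{k+1}+\frac{w_k}{w_{k+1}}\|t-\bar b\|_k^2\Big).$$

Since $\|t-\bar b\|_{k+1}\le C\nu$, (8) and (15) bound the right side by $CQ_{\bar b}(t)$. With $b$ in place of $\bar b$, the right side is bounded by $C$. Hence

$$|\Psi_{\bar b}(x(t))|\le Ch_{k+1}Q_{\bar b}(t),\qquad|\Psi_b(x(t))|\le Ch_{k+1},$$

with constants that do not depend on $K$.

Put $G_b=\ell_b+\kappa\Psi_b$. Choose $\kappa\in(0,1)$ small and then $K$ large. By (13) and (15),

$$G_b(x(t))-G_{\bar b}(x(t))\ge h_{k+1}\big(Q_{\bar b}(t)/2-C\big)\ge h_{k+1}.\tag{16}$$

Let $G$ be the sum, over the families, of the maximum of $G_b$ within each family. Let $t$ and $\bar t$ be as in the statement of the lemma. Some center $b$ satisfies $\|t-b\|_{k+1}\le\sqrt m$, and then $\|\bar t-b\|_{k+1}\le\sqrt m+1$. So (16) holds at both points. Lemma 8 and the induction hypothesis give

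$$J_G(x(t),x(\bar t))\ge\kappa\,\theta^{\,n-k}h_n\|t-\bar t\|_n^2,\tag{17}$$

since the right side is at most $h_{k+1}$.

*Step 4: the Lipschitz constant.* Consider an increment $(\Delta t,\Delta z)$ that has unit length in the coordinates $\xi_{k,a}$. Then $\|\Delta t\|_k\le1$, and (12) gives $|\Delta z-U_k'(b)\Delta t|\le Cw_k$ for every center $b$. By (8), $\ell_b$ changes by at most

$$Ch_k+CNh_{k+1}w_k/w_{k+1}\le Ch_k.$$

By (8) and (11), $\Psi_b$ changes by at most

$$Ch_{k+1}\big(\|\Delta t\|_{k+1}+w_k/w_{k+1}\big)\le Ch_k.$$

Therefore $G/h_k$ is $C_2$-Lipschitz in these coordinates, where $C_2=CK^m2^q$ depends only on $p$. Divide $G$ by $C_2$ and subtract its value at the origin of the coordinates. By (17), the result is the required function $\Psi$, provided that $\theta\le\kappa/C_2$. □

Lemmas 13–15 determine how much the shape of a manifold can help.

**Theorem 16.** *Let $1\le m<p$ and $1<s\le2$. Over all $m$-dimensional graphs of smoothness $s$ in $\mathbb{R}^p$,*

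$$\inf_u\tau(\mathbb{X}_u)=\frac{2m+s(p-m)}{p}.$$

*The infimum is unchanged if $u$ is restricted to any neighborhood of zero in the $C^{1,s-1}$ norm.*

*Proof.* By Theorem 11, we may replace $\tau$ with $\sigma$. Lemma 13 gives the lower bound. It also settles the case $s=2$, because $\sigma(\mathbb{X})\le2$.

Let $s<2$, and take $u$ from (10). Apply Lemma 15 with $k=0$ and $a=0$, noting that $\xi_{0,0}$ is the identity. For each $n$, this gives a convex 1-Lipschitz function $\Psi^{(n)}$ that vanishes at the origin. Put

$$\Phi(x)=|x|^2+\sum_{n\ge0}2^{-n}\Psi^{(n)}(x).$$

Let $t,\bar t\in[0,1]^m$ satisfy $0<|t-\bar t|\le1$, and let $n$ be the largest index with $\|t-\bar t\|_n\le1$. By (7) and Lemma 14, $\|t-\bar t\|_n\ge c_N$ and $|x(t)-x(\bar t)|\le C_NN^{-\lambda n}$. Hence

$$J_\Phi(x(t),x(\bar t))\ge c_N(\theta/2)^nN^{-\lambda\sigma_*n}\ge c_N|x(t)-x(\bar t)|^{\sigma_*+\eta_N},\qquad\eta_N=\frac{\log(2/\theta)}{\lambda\log N}.$$

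The quadratic term handles the pairs with $|t-\bar t|>1$. Thus $\sigma(\mathbb{X}_u)\le\sigma_*+\eta_N$, and $\eta_N\to0$ as $N\to\infty$.

Finally, multiplying $u$ by a small positive number changes the graph by an invertible linear map, which preserves $\sigma$. □

**Corollary 17.** *Let $p\ge2$. Every compact domain that contains a regular $C^2$ arc has $\tau(\mathbb{X})=2$. For every $\eta>0$, there are $C^1$ arcs, arbitrarily $C^1$-close to a segment, with*

$$R_{\mathbb{X}}(\epsilon)=O\big(\epsilon^{-1-1/p-\eta}\big).$$

*No arc has $\tau(\mathbb{X})<1+1/p$.*

*Proof.* A short piece of a regular $C^2$ arc is an affine image of a graph of smoothness 2. The first assertion then follows from Lemma 13, the monotonicity of $\sigma$, and Theorem 11. For the second, take $m=1$ and $s$ close to 1 in Theorem 16. The third follows from Corollary 12, since every arc has upper box dimension at least 1. □

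## 4 Conclusions

The density theorem of [11] holds on every compact domain, but the parameter size that it requires depends on the geometry of the domain. On a cube, the exact order is $\epsilon^{-2}/\log(1/\epsilon)$, however many experts are used. On a sphere, the exponent is 2, in place of the sufficient exponent 4 from [15]. On graphs that are less than twice differentiable, the exponent can be smaller, and Theorem 16 gives the exact limit.

All of our upper bounds use only constant experts, as does the proof in [11]. The lower bounds allow linear experts and never use the bound on the intercepts $\alpha_i$. Thus neither linear experts nor unrestricted intercepts improve the order in Theorem 5 or the exponent on a domain of positive dimension.

Theorem 5 holds for every small $\epsilon$. The later results concern an upper limit of exponents, so their lower bounds hold along a sequence of accuracies and do not resolve logarithmic factors. We have not shown that the infimum in Theorem 16 is attained when $s<2$. Nor have we minimized the number of experts and the size of the parameters simultaneously.
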